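\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathtt{E}}
\newcommand{\Lan}{\mathscr{L}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Log}{\mathsf{L}}
\newcommand{\PFL}{\textsf{PFL}}
\newcommand{\NFL}{\textsf{NFL}}
\newcommand{\PQFL}{\textsf{PQFL}}
\newcommand{\NQFL}{\textsf{NQFL}}
\newcommand{\NQFLm}{\textsf{NQFL}\textsuperscript{--}}
\newcommand{\MFD}{\textsf{MFD}}
\newcommand{\FDo}{\textsf{FD1}}
\newcommand{\FDt}{\textsf{FD2}}
\newcommand{\FDx}{\textsf{FDExt}}
\newcommand{\NExp}{\textup{\textsc{NExpTime}}}
\newcommand{\NNExp}{\textup{2\textsc{NExpTime}}}
\newcommand{\Tower}{\textup{\textsc{Tower}}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\supp}{\mathrm{supp}}
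\newcommand{\ad}{\mathrm{ad}}

\begin{document}
\title{The Decision Problem for Monadic Free Logics with Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The paper determines the computational cost of improper definite descriptions in positive free logic. We extend monadic logic with identity by finitely many description patterns, that is, descriptions with monadic, description-free bodies, whose free variables may be replaced with terms. A criterion definable in monadic logic says which improper instances must co-refer. For every such extension of \PFL{} (positive free logic) or \PQFL{} (its quasi-free counterpart), satisfiability is complete for \NExp, \NNExp, \Tower{} or $\Pi^0_1$. One can compute which case applies, and the finite model property holds exactly in the first two. For instance, the patterns `the thing identical to $z$' and `the thing different from $z$' yield an undecidable logic in the minimal free description theory (\MFD), a \Tower-complete one under Lambert's cancellation axiom, and a \NNExp-complete one under extensionality. It is also shown that over both positive logics \MFD{} is undecidable with two variables and no non-logical symbols, whereas over the negative logics its whole monadic fragment is \NExp-complete.
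\end{abstract}

\section{Introduction}\label{sect::Introduction}

Free theories of \emph{definite descriptions} now have a well-developed proof theory, which includes cut-free sequent calculi~\cite{Ind20} and tableau systems~\cite{IZ21,Kur26}. Much less is known about their decision problems. The weakest of them is the \emph{minimal free description theory} \MFD, given by Lambert's axiom
\begin{align}
\forall y(\imath x\varphi=y\leftrightarrow\forall x(\varphi\leftrightarrow x=y)).\tag{\textsf{L}}\label{L}
\end{align}
Indrzejczak and Zawidzki~\cite{IZ21} provide tableaux for \MFD{} over five logics. In the negative ones, \NFL, \NQFL{} and \NQFLm, an atomic formula is false unless its arguments exist. The positive ones, \PFL{} and \PQFL, have no such restriction. The letter \textsf{Q} marks the quasi-free logics, in which parameters always denote existing objects.

The language of~\cite{IZ21} has no function symbols, since an $n$-ary function can be expressed by a description containing an $(n+1)$-ary predicate. Its authors also point out that this replacement can help in finding finite models. We ask what remains of this power when the predicates which carry the functions are taken away: \emph{which descriptions can be added to monadic logic without losing decidability, and at what cost?}

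In the negative logics all of them can be added at no cost, because Russell's paraphrase eliminates them. The positive logics behave differently. Consider $\imath x(x\neq z)$. If at least three objects exist, it is improper for every $z$, and (\ref{L}) says only that its value does not exist. By Leibniz's law this value is a function of $z$. So the description is an uninterpreted function symbol whose values lie outside the range of the quantifiers. Other descriptions are improper only for some arguments or only in some models, and stronger theories force some improper descriptions to co-refer. The answer therefore depends on both the descriptions and the theory.

Our main result (Theorem~\ref{thm::Main}) covers every finite set of descriptions with monadic, description-free bodies, used as patterns for building terms, and every criterion of co-reference definable by monadic formulas. Over \PFL{} and \PQFL{} there are exactly four possibilities: satisfiability is complete for \NExp, \NNExp, \Tower{} or $\Pi^0_1$. The case is determined by a computable invariant, which counts the independent improper descriptions that depend on a single object. All four complexities occur for monadic logic with the two patterns $\imath x(x=z)$ and $\imath x(x\neq z)$, as we pass through the standard theories of Lambert's hierarchy~\cite{vFL67,Lam03}:
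\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lll}
\hline
theory & axiom added to (\ref{L}) & satisfiability\\
\hline
\MFD & none & $\Pi^0_1$-complete\\
\FDo & $\imath x(x=t)=t$ & \Tower-complete\\
\FDx & $\forall x(\varphi\leftrightarrow\psi)\to\imath x\varphi=\imath x\psi$ & \NNExp-complete\\
\FDt & $\neg\E t_1\land\neg\E t_2\to t_1=t_2$ & \NExp-complete\\
\hline
\end{tabular}
\end{center}
We also show (Theorem~\ref{thm::Pure}) that in the positive logics undecidability needs no non-logical symbols. For \MFD{} and \FDo{} two variables suffice. With no bound on variables, two non-existent objects suffice, even under extensionality.

After fixing the syntax and semantics in Section~\ref{sect::Preliminaries}, we define the invariant and state the classification in Section~\ref{sect::Levels}. The bounds are established in Section~\ref{sect::Bounds}. Section~\ref{sect::Related} compares the results with earlier ones, and Section~\ref{sect::Conclusions} lists open problems. Two proofs are deferred to the Appendix.

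\section{Preliminaries}\label{sect::Preliminaries}

\subsection{Syntax}

We use the language of~\cite{IZ21}. Terms are variables, parameters and descriptions $\imath x\varphi$. Formulas are built from atoms $P(t_1,\ldots,t_n)$, $t_1=t_2$ and $\E t$ by means of $\neg$, $\land$ and $\forall$. In \NQFLm{} the existence predicate $\E$ is omitted. Sentences and closed terms have no free variables but may contain parameters. A formula is \emph{monadic} if all its predicates other than $=$ are unary. It is \emph{pure} if it has no parameters and no predicates other than $=$ and $\E$.

A \emph{pattern} is a description $\delta(z_1,\ldots,z_k)$, $k\geq0$, whose body is monadic and contains neither descriptions nor parameters, and whose free variables are exactly $z_1,\ldots,z_k$. For a finite set $\Delta$ of patterns, $\Lan(\Delta)$ consists of the monadic formulas whose terms are generated from variables and parameters by correct substitutions $\bar t\mapsto\delta(\bar t)$, $\delta\in\Delta$. Thus terms may be nested to any depth, and all unary predicates are available.

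We treat patterns as function symbols. Writing them out in full does not affect our bounds, since the abbreviated form can be recovered in polynomial time and the reductions in Section~\ref{subsect::Lower} use terms of bounded depth.

\subsection{Semantics}

A \emph{model} $\M$ has a domain $\D$, a possibly empty set $\D_\E\subseteq\D$ of \emph{existing} elements, and an interpretation of the predicates on $\D$. The elements of $\D\setminus\D_\E$ are called \emph{outer}. For every assignment $v$ into $\D$ the model also gives every term a value $\I_v(t)\in\D$, equal to $v(t)$ for variables and parameters. Quantifiers range over $\D_\E$, and $\E$ is interpreted as $\D_\E$. In the positive logics atoms are evaluated classically, and in the negative ones their arguments must in addition exist. We require:
\begin{description}
\item[(D1)] for $e\in\D_\E$, $\I_v(\imath x\varphi)=e$ iff $\{o\in\D_\E\mid\M,v^x_o\models\varphi\}=\{e\}$;
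\item[(D2)] $\I_v(t)$ depends only on the values of the free variables and parameters of $t$, and for every correct substitution $\I_v(t[\bar x/\bar s])=\I_{v'}(t)$, where $v'$ is $v$ with $\bar x$ sent to $\I_v(\bar s)$.
\end{description}
Condition (D1) is the semantic form of (\ref{L}). Condition (D2) spells out for terms the Coincidence and Substitution Lemmas used in~\cite{IZ21}, which validate Leibniz's law. The set displayed in (D1) is the \emph{extension} of the description, and the description is \emph{proper} if this set is a singleton. Since $\imath x(x\neq x)$ has a value, there is always an outer element.

Every model is an \MFD-model. An \emph{\FDo-model} satisfies $\I_v(\imath x(x=t))=\I_v(t)$ whenever $x$ is not free in $t$. In an \emph{\FDx-model} the value of a description depends only on its extension. An \emph{\FDt-model} has exactly one outer element. A sentence is \emph{$\Log$-satisfied} in $\M$ if it holds under some assignment, which for a quasi-free $\Log$ must take its values in $\D_\E$. Unless stated otherwise, $\Log\in\{\PFL,\PQFL\}$.

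\section{Criteria and Levels}\label{sect::Levels}

Fix a finite set $\Delta$ of patterns and a finite set $\Sigma$ of unary predicates including the non-logical predicates of $\Delta$. A \emph{base} consists of sets $\D_\E\subsetneq\D$ and an interpretation of $\Sigma$ on $\D$. Each subset of $\Sigma\cup\{\E\}$ determines a \emph{colour}, namely the possibly empty set of elements satisfying exactly these predicates from $\Sigma\cup\{\E\}$. The colour is \emph{inner} if the subset contains $\E$, and \emph{outer} otherwise.

An \emph{instance} is an expression $\delta(\bar a)$ obtained by writing elements $\bar a$ of $\D$, its \emph{arguments}, for the free variables of some $\delta\in\Delta$. It is \emph{over} a set $X$ if its arguments lie in $X$. An \emph{item} is an instance or an element of $\D$. We regard an element as the result of substituting it into the term $z$.

\begin{definition}
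A \emph{criterion} assigns to every base an equivalence relation $\approx$ on its items so that:
\begin{description}
\item[(C1)] for all $\sigma,\tau\in\Delta\cup\{z\}$ there is a formula $\theta_{\sigma\tau}$ over $\Sigma$, $\E$ and $=$, without descriptions or parameters, such that in every base $\sigma(\bar a)\approx\tau(\bar b)$ iff $\theta_{\sigma\tau}(\bar a,\bar b)$ holds in the positive semantics;
\item[(C2)] distinct elements are not equivalent;
\item[(C3)] for $e\in\D_\E$, $\delta(\bar a)\approx e$ iff the extension of $\delta(\bar a)$ is $\{e\}$.
\end{description}
A \emph{gap} is a $\approx$-class which contains no element.
\end{definition}

Let $T=(\Delta,\approx)$, presented by $\Delta$ and the formulas $\theta_{\sigma\tau}$. A \emph{$T$-structure} $\M$ consists of a base, an interpretation of the remaining unary predicates, and a function $\gamma$ from gaps to outer elements. The value $\delta^\M(\bar a)$ is the element equivalent to $\delta(\bar a)$ if there is one, and is $\gamma(c)$ if $\delta(\bar a)$ lies in the gap $c$. We write $\Sat_\Log(T)$ for the set of $\Lan(\Delta)$-sentences which are $\Log$-satisfied in some $T$-structure.

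Operations $\delta^\M$ on a base arise from some $\gamma$ iff equivalent items have equal values and every item with an existing value is equivalent to that value. By (C1), this and the presence of an outer element are expressed by a single classical sentence $\mathrm{Ax}_T$, whose quantifiers range over $\D$. Let $\varphi^*$ be the conjunction of $\mathrm{Ax}_T$ with the relativization of $\varphi$ to $\E$. For \PQFL{} add the conjuncts $\exists x\E x$ and $\E a$, for each parameter $a$ of $\varphi$. Then $\varphi\in\Sat_\Log(T)$ iff $\varphi^*$ is classically satisfiable. In particular, $\Sat_\Log(T)$ is in $\Pi^0_1$.

Three criteria are of special interest. In each of them a proper instance lies in the class of the unique member of its extension. The remaining classes are as follows.
\begin{itemize}
\item $\approx_{\min}$: every improper instance and every outer element forms a class by itself.
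\item $\approx_{\mathrm{can}}$: the same, except that an instance of the form $\imath x(x=o)$ is placed in the class of $o$.
\item $\approx_{\mathrm{ext}}$: improper instances are grouped by their extensions, and every outer element forms a class by itself.
\end{itemize}
Condition (C1) holds because two instances of given patterns are the same expression either never or just when certain of their arguments are equal, and because equality of extensions is expressed by a universally quantified equivalence. The following is proved in the Appendix.

\begin{proposition}\label{prop::Reducts}
The $(\Delta,\approx_{\min})$-, $(\Delta,\approx_{\mathrm{can}})$- and $(\Delta,\approx_{\mathrm{ext}})$-structures are exactly the restrictions to $\Lan(\Delta)$ of \MFD-, \FDo- and \FDx-models, respectively.
\end{proposition}

Now let $T$ be arbitrary. Let $r\geq1$ bound the arities of the patterns, let $q$ bound the quantifier ranks of the formulas $\theta_{\sigma\tau}$, and put $N=2r+q+2$. A sub-base $\B'$ of a base $\B$ is \emph{faithful} if from every inner colour of $\B$ it contains either all elements or at least $N$.

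\begin{lemma}\label{lem::Faithful}
\textup{(i)} If $\B'$ is faithful in $\B$, then $\approx$ in $\B'$ is the restriction of $\approx$ in $\B$.
\textup{(ii)} If $\delta(\bar a)\approx b$, then $b$ is among $\bar a$ or lies in an inner colour with fewer than $N$ elements.
\end{lemma}

\begin{proof}
(i) The formulas $\theta_{\sigma\tau}$ have at most $2r$ free variables and rank at most $q$. So, in evaluating them, a witness outside $\B'$ can always be exchanged for an element of $\B'$ which has the same colour and has not been used yet.

(ii) By (i) we may add outer elements so that all outer colours are infinite. If $b$ is not as claimed, its colour contains some $b'\neq b$ outside $\bar a$. The transposition $(b\;b')$ is an automorphism of the base, so $\delta(\bar a)\approx b'$ by (C1). This contradicts (C2).\qed
\end{proof}

Consequently, the gaps of a faithful sub-base $\B'$ can be identified with those gaps of $\B$ which contain an instance over $\B'$.

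A \emph{frame} is a countable base in which every outer colour is infinite and every inner colour is infinite or has fewer than $N$ elements. Up to isomorphism there are finitely many frames. A $T$-structure is \emph{on} a frame $\F$ if its base is faithful in $\F$ and contains all outer elements of $\F$.

Every $\varphi\in\Sat_\Log(T)$ is $\Log$-satisfied on some frame. Indeed, take a countable model of $\varphi^*$, make the outer colours countably infinite, and extend $\gamma$ arbitrarily to the new gaps. This changes neither the old operations nor the range of the quantifiers. The frame is then obtained by making infinite each inner colour with at least $N$ elements.

An element of a frame is \emph{special} if its colour is finite, and \emph{generic} otherwise. Let $G$ be the group of permutations of the frame which preserve colours and fix the special elements. By (C1), $G$ acts on gaps. A finite set $S$ of generic elements \emph{supports} a gap $c$ if every $\pi\in G$ fixing $S$ pointwise fixes $c$. The next lemma is the familiar existence of least supports (cf.~\cite{Pit13}).

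\begin{lemma}\label{lem::Support}
Every gap $c$ of a frame has a least support $\supp(c)$. It is included in the set of arguments of each instance in $c$, and $\supp(\pi c)=\pi\,\supp(c)$ for $\pi\in G$.
\end{lemma}

\begin{proof}
The generic arguments of any instance in $c$ support $c$, and $S$ supports $c$ iff $\pi S$ supports $\pi c$. So it suffices to show that the intersection of two supports $S,S'$ is a support. Let $\pi\in G$ fix $S\cap S'$ pointwise and put $U=S\setminus S'$. Choose $\rho\in G$ fixing $S'$ pointwise, with $\rho U$ disjoint from $U\cup\pi U$. Then $\rho c=c$, so $\rho S=(S\cap S')\cup\rho U$ supports $c$. Both $U$ and $\pi U$ are disjoint from $\rho S$, so some $\pi'\in G$ fixes $\rho S$ pointwise and agrees with $\pi$ on $U$. It agrees with $\pi$ on all of $S$, whence $\pi c=\pi'c=c$.\qed
\end{proof}

We say that $c$ \emph{depends on} the elements of $\supp(c)$. The \emph{degree} of a generic element is the number of gaps depending on it. It is the same for all elements of a colour.

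In \PQFL{} an outer element can be referred to only as the value of a gap, and distinct elements need distinct gaps. To keep track of this, for a finite set $O$ of outer elements let $\Gamma(O)$ be the set of gaps of the frame which contain an instance over $\D_\E\cup O$. For \PFL, every such $O$ is called \emph{reachable}. For \PQFL, $O$ is \emph{reachable} if it can be listed without repetition as $o_1,\ldots,o_k$, $k\geq0$, so that
\[
|\Gamma(\{o_1,\ldots,o_{i-1}\})|\geq i\qquad(1\leq i\leq k).
\]

\begin{definition}
A frame is \emph{active} for $\Log$ if, for some reachable $O$, a gap in $\Gamma(O)$ depends on an existing element. An inactive frame has \emph{level} $0$. An active frame has
\begin{itemize}
\item level $1$, if all degrees are at most $1$ and all outer elements have degree $0$;
\item level $2$, if all degrees are at most $1$ and some outer element has degree $1$;
\item level $3$, if some generic element has degree at least $2$.
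\end{itemize}
The \emph{level} of $T$ for $\Log$ is the greatest level of its frames.
\end{definition}

\begin{proposition}\label{prop::Computable}
For both logics, the level of $T$ is computable from $T$.
\end{proposition}

The proof can be found in the Appendix. We can now state the classification. \Tower{} is the class of problems solvable in time bounded by a tower of exponentials of elementary height, and completeness for it refers to elementary reductions~\cite{Sch16}.

\begin{theorem}[Classification]\label{thm::Main}
Let $\Delta$ be a finite set of patterns, $\approx$ a criterion, $T=(\Delta,\approx)$ and $\Log\in\{\PFL,\PQFL\}$. If the level of $T$ for $\Log$ is $0$, $1$, $2$ or $3$, then $\Sat_\Log(T)$ is complete for \NExp, \NNExp, \Tower{} or $\Pi^0_1$, respectively. Every sentence in $\Sat_\Log(T)$ is $\Log$-satisfied in a finite $T$-structure iff the level is at most $1$.
\end{theorem}

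\begin{figure}[t]
\centering
\setlength{\tabcolsep}{8pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
$\Delta$ & \MFD & \FDo & \FDx\\
\hline
$\imath x(x=z)$ & 0 & 0 & 0\\
$\imath x(x\neq z)$ & 2 & 2 & 1\\
$\imath x(x=z)$, $\imath x(x\neq z)$ & 3 & 2 & 1\\
$\imath x(x=z_1\lor x=z_2)$ & 3 & 3 & 3\\
\hline
\end{tabular}
\caption{Levels of some sets of patterns, for both \PFL{} and \PQFL}
\label{fig::Levels}
\end{figure}

Let us verify the examples in Figure~\ref{fig::Levels}. Here $\Sigma=\emptyset$, and only the frame with infinite $\D_\E$ can be active. An instance $\imath x(x=a)$ is improper only for outer $a$, which gives the first row. In the other rows $\Gamma(\emptyset)$ already contains a gap depending on an existing element.

Under $\approx_{\min}$ and $\approx_{\mathrm{can}}$ each instance $\imath x(x\neq a)$ forms a gap with support $\{a\}$. For outer $a$, the instance $\imath x(x=a)$ supplies a second such gap under $\approx_{\min}$, but not under $\approx_{\mathrm{can}}$. Under $\approx_{\mathrm{ext}}$ the gaps of these two patterns correspond to the extensions $\emptyset$, $\D_\E$ and $\D_\E\setminus\{e\}$, so existing elements have degree $1$ and outer ones have degree $0$. In the last row an existing $e$ has infinite degree, owing to the extensions $\{e,e'\}$. By Proposition~\ref{prop::Reducts}, the third row yields the first three entries of the table in Section~\ref{sect::Introduction}. The fourth will follow from Proposition~\ref{prop::Russell}.

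The two logics can be as far apart as possible. Take $\imath x(x=z_1\land\E z_2)$ with $\approx_{\min}$. An instance with existing $z_1$ and outer $z_2$ forms a gap, which in the frame with infinite $\D_\E$ depends on both arguments. So the level for \PFL{} is $3$. But $\Gamma(\emptyset)=\emptyset$ in every frame, so the level for \PQFL{} is $0$.

\section{Upper and Lower Bounds}\label{sect::Bounds}

We rely on the following published results, in which sentences are classical and may contain identity.
\begin{description}
\item[(K1)] Satisfiability of function-free monadic sentences is \NExp-hard~\cite{Lew80}.
\item[(K2)] The following problem is \NNExp-hard: given a domino system, a number $n$ in unary and a word of at most $n$ tiles, decide whether the torus of side $2^{2^n}$ has a tiling whose first row begins with this word~\cite[Sect.~6.1]{BGG97}.
\item[(K3)] Satisfiability of sentences with unary predicates and one unary function symbol is \Tower-complete. The upper bound comes from Rabin's decision procedure~\cite{Rab69}, and the lower bound can be found in~\cite{CH90}; see also~\cite[Sect.~7.2]{BGG97}.
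\item[(K4)] Satisfiability is $\Pi^0_1$-hard for sentences with one binary predicate~\cite{BGG97}. It remains undecidable if the predicate must be symmetric and irreflexive~\cite{ELTT65}. It is also undecidable for sentences $\forall x\psi$ with $\psi$ a quantifier-free formula in identity and two unary function symbols~\cite{Gur76}.
\end{description}
Throughout, $T$ is fixed, and constants in $O(\cdot)$ may depend on it.

\subsection{Upper Bounds}

We first describe a $T$-structure $\M$, with domain $\D$, on a frame of level $1$ or $2$. No gap depends on two distinct elements $e,e'$, since moving $e'$ would give infinitely many gaps depending on $e$. So there are two kinds of gaps. Those with empty support are fixed by $G$, and there are finitely many of them because $G$ has finitely many orbits on instances. We call their values the \emph{constants} of $\M$. Every other gap is the unique gap $c(e)$ depending on some element $e$ of degree $1$, and $\pi c(e)=c(\pi e)$ for $\pi\in G$. For $e\in\D$ of degree $1$ we put
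\[
f(e)=\gamma(c(e)).
\]
The constants and $f(e)$ are well defined. Indeed, $\D$ contains the special elements and at least $N$ elements of every infinite colour, so the arguments outside the support can be moved into $\D$ without changing the gap.

\begin{lemma}[Small Model Lemma]\label{lem::Small}
Let a sentence $\varphi\in\Lan(\Delta)$ of length $n$ be $\Log$-satisfied on a frame $\F$. If $\F$ has level $0$ for $\Log$, then $\varphi$ is $\Log$-satisfied in a $T$-structure of size $2^{O(n^2)}$. If $\F$ has level $1$, the same holds with size $2^{2^{O(n)}}$.
\end{lemma}

\begin{proof}
Let $\M,v\models\varphi$, where $\M$ is on $\F$ and has domains $\D,\D_\E$. We discard the predicates which occur neither in $\Sigma$ nor in $\varphi$. The \emph{type} of an element is the set of remaining predicates, including $\E$, which it satisfies. There are at most $\ell=2^{n+|\Sigma|+1}$ types. Put $m=n+N$. Let $A$ consist of the special elements, the values of the parameters of $\varphi$ and, at level $1$, the constants of $\M$. Then $|A|=O(n)$.

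A type-preserving permutation $\pi$ of $\D$ which fixes $A$ pointwise extends by the identity to a member of $G$. Since $G$ preserves $\approx$, such a $\pi$ is an automorphism of $\M$ provided that
\begin{align}
\gamma(\pi c)=\pi\gamma(c)\quad\text{for all gaps $c$ of $\M$.}\tag{$\star$}\label{aut}
\end{align}

\noindent\textbf{Pruning.} Let $A\cap\D_\E\subseteq X\subseteq\D_\E$, and let $X$ contain all or at least $N$ elements of each inner colour of $\M$. Suppose that for every $Y\subseteq X$ with $|Y|<n$ and every $e\in\D_\E$, some automorphism of $\M$ fixes $A\cup Y$ pointwise and sends $e$ into $X$. By Lemma~\ref{lem::Faithful}, $X\cup(\D\setminus\D_\E)$ carries a substructure $\M'$ of $\M$, which is again a $T$-structure on $\F$. By induction, $\M$ and $\M'$ agree on each subformula of $\varphi$ when its free variables take values in $X$. In the quantifier step, an automorphism moves a counterexample into $X$ while fixing the values of the other variables and of the parameters. So we may replace $\M$ with $\M'$.

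\medskip\noindent\textbf{Level 0.} We may assume that $\gamma$ has one and the same value on all gaps which depend on an existing element. For \PFL{} there are no such gaps. For \PQFL, let $H$ be the closure of $\D_\E$ under the operations of $\M$. Generate finitely many elements of $H$ step by step, and let $o_1,\ldots,o_k$ be the outer elements obtained, in the order of their first appearance. Then $o_i=\gamma(c_i)$ for some $c_i\in\Gamma(\{o_1,\ldots,o_{i-1}\})$. The $c_i$ are distinct, so $\{o_1,\ldots,o_k\}$ is reachable. As $\F$ is inactive, no instance over $H$ lies in a gap depending on an existing element. The evaluation of $\varphi$ uses only instances over $H$, so $\gamma$ can be changed on such gaps at will.

Now every transposition of two existing elements outside $A$ of the same type satisfies (\ref{aut}). It fixes the outer elements, permutes the gaps which depend on an existing element, and fixes all other gaps. Let $X$ consist of $A\cap\D_\E$ and $m$ further existing elements of each type, or all of them if there are fewer. Pruning applies and leaves $2^{O(n)}$ existing elements.

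\medskip\noindent\textbf{Level 1.} Here $f$ is defined on existing elements only, and its values are outer. As $A$ contains the constants, (\ref{aut}) holds whenever $f(\pi e)=\pi f(e)$ for all $e$ in the domain of $f$. Divide $\D_\E$ into \emph{blocks}, namely the non-empty fibres $f^{-1}(o)$ and the set on which $f$ is undefined. A transposition of two elements outside $A$ with the same type and block is an automorphism. So by pruning we may assume that each block has at most $m$ elements of each type outside $A$.

Call a non-empty fibre $f^{-1}(o)$ \emph{movable} if $f^{-1}(o)\cup\{o\}$ is disjoint from $A$. Its \emph{kind} consists of the type of $o$ and the number of elements of each type in the fibre. There are at most $\ell(m+1)^\ell$ kinds. Two movable fibres of the same kind can be exchanged, together with their values, by an automorphism fixing everything else. Let $X$ consist of $m$ movable fibres of each kind, or all of them if there are fewer, together with the at most $|A|+1$ other blocks. If $e\notin X$, then $X$ contains $m$ fibres of the same kind as the fibre of $e$. Hence $X$ has at least $m$ elements of the colour of $e$, and any $Y$ with $|Y|<n$ misses one of these fibres. Pruning applies again and leaves $2^{2^{O(n)}}$ existing elements.

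\medskip\noindent\textbf{Outer elements.} In both cases $\D_\E$ is now finite, and it is non-empty if it was so originally. Keep only one fixed outer element $*$ and the outer values which the terms occurring in $\varphi$, subterms included, take when their variables range over $\D_\E$. There are at most $n(|\D_\E|+1)^n$ such values. The resulting sub-base is faithful. Restrict $\gamma$ to its gaps and replace each discarded value with $*$. The terms of $\varphi$ keep their values, so $\varphi$ remains true.\qed
\end{proof}

\begin{lemma}\label{lem::Rabin}
Let $\F$ have level $2$ for $\Log$. From a sentence $\varphi\in\Lan(\Delta)$ one can compute in polynomial time a classical sentence $\varphi^\F$ with unary predicates and one unary function symbol such that \textup{(i)} if $\varphi$ is $\Log$-satisfied on $\F$, then $\varphi^\F$ is satisfiable, and \textup{(ii)} if $\varphi^\F$ is satisfiable, then $\varphi\in\Sat_\Log(T)$.
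\end{lemma}

\begin{proof}
Take a function symbol for $f$, extended arbitrarily to a total function, and individual constants for the special elements and for the values of the gaps with empty support. Let $\delta\in\Delta$. There are finitely many $G$-orbits of argument tuples $\bar a$. Each is defined by a quantifier-free formula stating the colours of the $a_i$ and the equalities between them and with the special elements.

By Lemmas~\ref{lem::Faithful}(ii) and~\ref{lem::Support}, on each orbit one of the following holds uniformly: $\delta(\bar a)\approx a_i$ for a fixed $i$; $\delta(\bar a)$ is equivalent to a fixed special element; $\delta(\bar a)$ lies in a fixed gap with empty support; or $\delta(\bar a)\in c(a_i)$ for a fixed $i$. Accordingly, its value is $a_i$, a constant, or $f(a_i)$. This case distinction is a formula $\chi_\delta(\bar z,w)$ which defines the graph of $\delta^\M$ in every $\M$ on $\F$.

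Unnest the terms of $\varphi^*$ so that patterns occur only in atoms $\delta(\bar z)=w$, and replace these atoms with $\chi_\delta(\bar z,w)$. Add the conjuncts $\forall\bar z\,\exists!w\,\chi_\delta$, and quantify constants and parameters existentially. This is $\varphi^\F$. Claim (i) holds by the choice of $\chi_\delta$. For (ii), in any model of $\varphi^\F$ the formulas $\chi_\delta$ define operations satisfying $\varphi^*$, which includes $\mathrm{Ax}_T$.\qed
\end{proof}

\subsection{Lower Bounds}\label{subsect::Lower}

\begin{lemma}[Independence Lemma]\label{lem::Independence}
Let $\F$ be active for $\Log$. For $1\leq i\leq k$, let $c_i$ be a gap depending on an element $e_i$ of colour $C_i$. Assume that if $i\neq j$ and $C_i=C_j$, then $e_i=e_j$ and $c_i\neq c_j$. Then there are a finite set $Z$, an assignment $v$ admissible in $\Log$, and $\Lan(\Delta)$-terms $t_1(x),\ldots,t_k(x)$ with the following property. For any functions $g_i$ from $C_i\setminus Z$ to outer elements, there is a $T$-structure with base $\F$ in which, under $v$, each $t_i$ defines $g_i$ on $C_i\setminus Z$.
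\end{lemma}

\begin{proof}
Choose an instance in each $c_i$, and let $Z_0$ be the set of all their arguments. We first provide every element of $Z_0$ with a \emph{name}, that is, a closed term denoting it, by fixing $v$ and the values of $\gamma$ on a finite set $K$ of gaps. For \PFL{} parameters suffice and $K=\emptyset$.

For \PQFL{} parameters name the existing elements that we need. Let $O=\{o_1,\ldots,o_h\}$ be a reachable set witnessing that $\F$ is active. Choose successively distinct gaps $d_j\in\Gamma(\{o_1,\ldots,o_{j-1}\})$ and set $\gamma(d_j)=o_j$. By induction, each $o_j$ has a name. Some gap in $\Gamma(O)$ depends on an existing element, and moving this element shows that $\Gamma(O)$ is infinite. So the remaining outer elements of $Z_0$ can be made the values of further distinct gaps in $\Gamma(O)$, and thereby receive names.

Let $Z$ be the union of $Z_0$ and the supports of the gaps in $K$. Obtain $t_i(x)$ from the chosen instance in $c_i$ by replacing $e_i$ with $x$ and the other arguments with their names. For $e\in C_i\setminus Z$, the value of $t_i$ at $e$ is $\gamma(c_{i,e})$, where $c_{i,e}=(e_i\;e)\,c_i$. By Lemma~\ref{lem::Support}, $\supp(c_{i,e})\setminus Z=\{e\}$. Hence $c_{i,e}\notin K$. Moreover, $c_{i,e}=c_{j,e'}$ implies $e=e'$, so $C_i=C_j$, $e_i=e_j$ and $c_i=c_j$, and thus $i=j$. We can therefore set $\gamma(c_{i,e})=g_i(e)$ for all $i$ and $e$, and complete $\gamma$ arbitrarily.\qed
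\end{proof}

\begin{lemma}\label{lem::Hard}
If $T$ has a frame of level $1$, $2$ or $3$ for $\Log$, then $\Sat_\Log(T)$ is hard for \NNExp, \Tower{} or $\Pi^0_1$, respectively. In the last two cases some sentence in $\Sat_\Log(T)$ holds only in structures with infinite $\D_\E$.
\end{lemma}

\begin{proof}
All auxiliary predicates are taken from outside $\Sigma$, and all variables are different from those bound in $\Delta$. In each reduction we relativize the quantifiers to a new predicate $V$ and add the conjunct $\exists xV(x)$. Note that an active frame has an existing generic element of positive degree.

\medskip\noindent\textbf{Level 3.} Let distinct gaps $c_1,c_2$ depend on $e_1=e_2$. If this element exists, apply Lemma~\ref{lem::Independence} and put $U=C_1\setminus Z$ and $p_i=t_i$ for $i=1,2$. If it is outer, add a gap $c_3$ depending on an existing $e_3$ before applying the lemma. Then put $U=C_3\setminus Z$ and $p_i(x)=t_i(t_3(x))$, and let $g_3$ be an injection of $U$ into $C_1\setminus Z$. In both cases $U$ is an infinite set of existing elements, on which $p_1,p_2$ can be made to define any two functions with outer values.

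Given a classical sentence $\chi$ with a binary predicate $R$, replace $R(x,y)$ in its relativization with
\[
\exists w\,(W(w)\land p_1(w)=p_1(x)\land p_2(w)=p_1(y)).
\]
In any structure satisfying the result, this formula defines a model of $\chi$ on the existing elements of $V$. Conversely, place a countable model of $\chi$ on a set $V\subseteq U$ with $U\setminus V$ infinite. Let $W\subseteq U\setminus V$ consist of distinct elements $w_{ab}$, one for each $(a,b)\in R$. Make $p_1$ injective on $V$, and put $p_1(w_{ab})=p_1(a)$ and $p_2(w_{ab})=p_1(b)$. The displayed formula then defines $R$. Hardness follows by (K4).

\medskip\noindent\textbf{Level 2.} Apply Lemma~\ref{lem::Independence} to a gap $c_1$ depending on an outer element and a gap $c_2$ depending on an existing one. Let $\chi$ be a classical sentence with unary predicates and a unary function symbol $h$, unnested so that $h$ occurs only in atoms $h(x)=y$. Replace these atoms with
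\[
t_1(t_2(x))=t_2(y),
\]
and add that this relation is the graph of a total function on $V$. Any structure satisfying the result yields a model of $\chi$ on the existing elements of $V$. Conversely, place a countable model of $\chi$ on $V\subseteq C_2\setminus Z$. Let $g_2$ be an injection into $C_1\setminus Z$, and choose $g_1$ with $g_1(g_2(a))=g_2(h(a))$ for $a\in V$. The displayed formula then defines the graph of $h$. Hardness follows by (K3).

At both of these levels, applying the reduction to a satisfiable $\chi$ without finite models proves the last claim of the lemma.

\medskip\noindent\textbf{Level 1.} Apply Lemma~\ref{lem::Independence} to one gap depending on an existing element, and write $x\sim y$ for $t_1(x)=t_1(y)$. This is always an equivalence relation, and every equivalence relation on a finite set $V\subseteq C_1\setminus Z$ can be obtained in this way. We reduce from (K2), using the usual two-stage counters.

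Predicates $B_1,\ldots,B_n$ give each element $x$ an address $\ad(x)<2^n$. Equality, order and successor modulo $2^n$ of addresses are expressed by quantifier-free formulas of polynomial size. We demand that every element be equivalent to one with the next address, and that equivalent elements with equal addresses be equal. Each class then contains each address exactly once. Two further predicates $X,Y$ thus give each class two coordinates of $2^n$ bits. Equality and successor modulo $2^{2^n}$ of the $X$-coordinates of the classes of $x$ and $y$ are expressed by
\[
\forall x'{\sim}x\;\forall y'{\sim}y\;(\ad(x')=\ad(y')\to\beta),
\]
where $\beta$ is $X(x')\leftrightarrow X(y')$ for equality, and for successor it is
\[
(X(x')\leftrightarrow\neg X(y'))\leftrightarrow\forall x''{\sim}x\,(\ad(x'')<\ad(x')\to X(x'')).
\]
The same applies to $Y$. With one predicate for each tile, we further demand that:
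\begin{itemize}
\item every element carries exactly one tile, and elements whose classes have equal coordinates carry the same tile;
\item every class has a right and an upper neighbour, and neighbours carry matching tiles;
\item a class with coordinates $(0,0)$ exists, and the given word is carried by it and its successive right neighbours.
\end{itemize}
The conjunction has polynomial size. In any structure satisfying it all pairs of coordinates occur, so it yields a tiling. Conversely, a tiling yields such a structure, with one class for each point of the torus.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm::Main}]
Every sentence in $\Sat_\Log(T)$ is $\Log$-satisfied on a frame whose level is at most that of $T$. At levels $0$ and $1$, Lemma~\ref{lem::Small} therefore gives a finite structure, of exponential or doubly exponential size $s$, respectively. One can guess it and check $\varphi^*$ in time $(s+1)^{O(n)}$. At level $2$ we search all structures within the bounds of Lemma~\ref{lem::Small}, and also test $\varphi^\F$ for each of the finitely many frames of level $2$. By Lemma~\ref{lem::Rabin} and (K3), this is a \Tower{} decision procedure. Membership in $\Pi^0_1$ was noted in Section~\ref{sect::Levels}.

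A classical function-free monadic sentence $\chi$ is satisfiable iff $\chi\land\exists x(x=x)\in\Sat_\Log(T)$, so (K1) gives hardness at level $0$. The remaining lower bounds, and the failure of the finite model property at levels $2$ and $3$, are in Lemma~\ref{lem::Hard}.\qed
\end{proof}

\subsection{Pure and Full Monadic Fragments}

The reductions above use auxiliary predicates. If we may choose the descriptions, none are needed.

\begin{theorem}[Pure Fragment]\label{thm::Pure}
In \PFL{} and \PQFL, satisfiability is undecidable:
\begin{enumerate}
\item for pure sentences with two variables, both in \MFD-models and in \FDo-models;
\item for pure sentences, in any class of models which contains all \FDx-models with two outer elements, or all \FDo-models with two outer elements.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $d_1(z)=\imath y(y\neq z)$, $d_2(z)=\imath y(z\neq y)$ and $d_3(z)=\imath x(x\neq z)$. Take $\forall x\psi$ as in (K4), with function symbols $h_1,h_2$. Obtain $\psi'$ from $\psi$ by replacing $x$ with $d_1(x)$ and $h_i$ with $d_i$. Written out, the sentence
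\begin{gather*}
\exists x(x=x)\ \land\ \forall x\forall y(x=y\to d_1(x)=d_3(y))\\
{}\land\ \forall x\psi'\ \land\bigwedge_{i=1,2}\forall x\exists y\,(d_i(d_1(x))=d_3(y))
\end{gather*}
is pure and uses only $x$ and $y$. In any model of it, the image of $\D_\E$ under $d_1$ is non-empty and closed under $d_1$ and $d_2$, and with these operations it satisfies $\forall x\psi$.

Conversely, take a countable model of $\forall x\psi$ as the set of outer elements, and let $\D_\E$ be countably infinite. Under $\approx_{\mathrm{can}}$ every instance of $d_1,d_2,d_3$ is a gap by itself. So we can let $d_i$ act as $h_i$ on outer elements for $i=1,2$, let $d_1$ map $\D_\E$ onto the outer elements, and let $d_3$ coincide with $d_1$. The sentence holds, and by Proposition~\ref{prop::Reducts} it holds in an \FDo-model.

2. Let $\chi$ include conjuncts saying that the domain is non-empty and $R$ is symmetric and irreflexive. Replace $R(x,y)$ with
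\[
\imath w(w=x\lor w=y)=\imath w(w\neq w).
\]
A model of the result yields a model of $\chi$ on $\D_\E$. Conversely, take a model of $\chi$ as $\D_\E$, and add outer elements $0$ and $1$. Give $\imath w(w\neq w)$ the value $1$. For distinct $a,b\in\D_\E$, give $\imath w(w=a\lor w=b)$ the value $1$ if $R(a,b)$, and $0$ otherwise. This respects both $\approx_{\mathrm{can}}$ and $\approx_{\mathrm{ext}}$. For $a=b$ the value is $a$, which differs from $1$. So the formula defines $R$, and Proposition~\ref{prop::Reducts} and (K4) complete the proof.\qed
\end{proof}

For comparison, we record the routine consequence of Russell's paraphrase. It shows that neither positivity nor the second outer element can be dropped.

\begin{proposition}\label{prop::Russell}
Satisfiability of monadic sentences with arbitrary descriptions is \NExp-complete in \NFL, \NQFL{} and \NQFLm, and in \PFL{} and \PQFL{} over \FDt-models. The lower bound holds without descriptions.
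\end{proposition}

\begin{proof}
Hardness follows from (K1). In a negative logic, an atom $\alpha(\imath x\psi)$ is equivalent to $\exists y(\forall x(\psi\leftrightarrow x=y)\land\alpha(y))$. In an \FDt-model one adds the disjunct $\neg\exists y\forall x(\psi\leftrightarrow x=y)\land\alpha(*)$, where $*$ names the outer element. Eliminating the at most two arguments of an atom adds at most $4$ to the greatest quantifier rank of their bodies. So a sentence of length $n$ is equivalent to a description-free one of rank at most $4n$.

Its truth is preserved if we keep only one outer element, the values of the parameters, and up to $4n$ further existing elements of each type, and send all improper descriptions to the chosen outer element. We guess such a model, which has exponential size. The original sentence is then evaluated in exponential time by tabulating its subterms and subformulas.\qed
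\end{proof}

\section{Related Work}\label{sect::Related}

The five logics and their semantics are taken from Indrzejczak and Zawidzki~\cite{IZ21}. The stronger theories go back to van Fraassen and Lambert~\cite{vFL67,Lam03}, and K\"urbis~\cite{Kur26} has recently given tableaux for \MFD, \FDo{} and \FDt. These works concern axiomatization and deduction. We are not aware of an earlier classification of the monadic fragments of these theories, or of a proof that their pure fragments can be undecidable.

Two earlier undecidability results are close to ours. Artale, Hampson, Kontchakov, Mazzullo and Wolter~\cite{AHKMW25} observe that descriptions with free variables make the two-variable and guarded fragments undecidable, and for this reason they admit only closed descriptions. Closed descriptions are also the ones studied in free description logics~\cite{AMOW21}. The argument of~\cite{AHKMW25} represents a function by a \emph{proper} description $\imath yF(x,y)$, so it needs a binary predicate. Proposition~\ref{prop::Russell} shows that under their Russellian semantics unary predicates would not do. Theorem~\ref{thm::Pure}(1) reuses variables in the same way, but obtains its functions from \emph{improper} descriptions and needs no predicates.

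Goldfarb~\cite{Gol01} proves the undecidability of identity with an abstraction operator governed by the first-order instances of Frege's Axiom~V. There the values of the operator lie in the range of the quantifiers, and the axiom fixes when they are equal. Here the relevant values lie outside this range, and undecidability comes from what the axioms leave open.

In classical logic, the passage from no function symbols, through one unary symbol, to two unary symbols or a binary one is a well-known part of the decision problem~\cite{BGG97}. Levels $0$, $2$ and $3$ inherit their complexity from it. Level $1$ corresponds to a function which cannot be iterated, so that only its kernel and the types of its values are visible. The contribution of Theorem~\ref{thm::Main} is that every finite set of patterns, under every criterion, falls effectively into one of these four cases. Least supports are borrowed from the theory of nominal sets~\cite{Pit13}, and counters of the kind used at level $1$ are standard~\cite{CH90}. The proof of Proposition~\ref{prop::Reducts} adapts the decomposition of $\varepsilon$-terms into a matrix and its arguments due to Hilbert and Bernays~\cite{HB39}.

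\section{Conclusions}\label{sect::Conclusions}

In positive free logic, removing function symbols in favour of descriptions does not remove functions. They return through improper descriptions, even in the pure language, and they bring infinite models with them. For example, with $d(z)=\imath w(w\neq z)$ the sentence
\begin{gather*}
\forall x\forall y(d(d(x))=d(d(y))\to x=y)\\
{}\land\ \forall x\exists y(d(d(x))=d(y))\ \land\ \exists y\forall x(d(d(x))\neq d(y))
\end{gather*}
says that $d\circ d$ maps $\D_\E$ injectively onto a proper subset of $d(\D_\E)$. It has no finite model. It does have an \MFD-model, with existing elements $e_0,e_1,\ldots$, outer elements $o_0,o_1,\ldots$, $d(e_i)=o_i$ and $d(o_i)=o_{i+1}$. Furthermore, by Theorem~\ref{thm::Pure} no sound and complete proof search for positive \MFD{} terminates on all pure two-variable sentences. Theorem~\ref{thm::Main} tells, for a given finite stock of patterns and a given criterion, whether a decision procedure exists and what it costs.

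The following problems remain open:
\begin{enumerate}
\item extending the classification to patterns whose bodies contain descriptions depending on the bound variables;
\item designing terminating tableau calculi for levels $0$ and $1$;
\item classifying the monadic fragments of the intuitionistic and neutral variants of \MFD.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AHKMW25}
Artale, A., Hampson, C., Kontchakov, R., Mazzullo, A., Wolter, F.: Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165 (2025)

\bibitem{AMOW21}
Artale, A., Mazzullo, A., Ozaki, A., Wolter, F.: On free description logics with definite descriptions. In: Proceedings of KR 2021. arXiv:2106.15513 (2021)

\bibitem{BGG97}
B\"orger, E., Gr\"adel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)

\bibitem{CH90}
Compton, K.J., Henson, C.W.: A uniform method for proving lower bounds on the computational complexity of logical theories. Annals of Pure and Applied Logic \textbf{48}(1), 1--79 (1990)

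\bibitem{ELTT65}
Ershov, Y.L., Lavrov, I.A., Taimanov, A.D., Taitslin, M.A.: Elementary theories. Russian Mathematical Surveys \textbf{20}(4), 35--105 (1965)

\bibitem{vFL67}
van Fraassen, B.C., Lambert, K.: On free description theory. Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik \textbf{13}, 225--240 (1967)

\bibitem{Gol01}
Goldfarb, W.: First-order Frege theory is undecidable. Journal of Philosophical Logic \textbf{30}(6), 613--616 (2001)

\bibitem{Gur76}
Gurevich, Y.: The decision problem for standard classes. Journal of Symbolic Logic \textbf{41}(2), 460--464 (1976)

\bibitem{HB39}
Hilbert, D., Bernays, P.: Grundlagen der Mathematik, vol.~II. Springer (1939)

\bibitem{Ind20}
Indrzejczak, A.: Free definite description theory -- sequent calculi and cut elimination. Logic and Logical Philosophy \textbf{29}(4) (2020)

\bibitem{IZ21}
Indrzejczak, A., Zawidzki, M.: Tableaux for free logics with descriptions. In: TABLEAUX 2021. LNCS, vol.~12842, pp.~56--73. Springer (2021)

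\bibitem{Kur26}
K\"urbis, N.: Tableaux rules for theories of definite descriptions in positive free logic with some philosophical remarks. arXiv:2610.40830 (2026)

\bibitem{Lam03}
Lambert, K.: Free Logic: Selected Essays. Cambridge University Press (2003)

\bibitem{Lew80}
Lewis, H.R.: Complexity results for classes of quantificational formulas. Journal of Computer and System Sciences \textbf{21}(3), 317--353 (1980)

\bibitem{Pit13}
Pitts, A.M.: Nominal Sets: Names and Symmetry in Computer Science. Cambridge University Press (2013)

\bibitem{Rab69}
Rabin, M.O.: Decidability of second-order theories and automata on infinite trees. Transactions of the American Mathematical Society \textbf{141}, 1--35 (1969)

\bibitem{Sch16}
Schmitz, S.: Complexity hierarchies beyond Elementary. ACM Transactions on Computation Theory \textbf{8}(1), article~3 (2016)

\end{thebibliography}

\appendix
\section{Omitted Proofs}

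\subsection*{Proof of Proposition~\ref{prop::Reducts}}

Given a model, let $\delta^\M(\bar a)=\I_v(\delta(\bar z))$, where $v(\bar z)=\bar a$. By (D2) this is well defined and $\I_v(\delta(\bar t))=\delta^\M(\I_v(\bar t))$. If $\delta(\bar a)$ and $\delta'(\bar b)$ are the same expression, then replacing distinct elements with distinct parameters turns them into the same term, so they have the same value. By (D1), an instance has an existing value $e$ iff its extension is $\{e\}$. The conditions defining \FDo- and \FDx-models provide the further identities required by $\approx_{\mathrm{can}}$ and $\approx_{\mathrm{ext}}$. Thus $\mathrm{Ax}_T$ holds.

Conversely, take a $T$-structure and fix an outer element $*$. We define $\I_v(t)$ and satisfaction by induction on length. The values of proper descriptions are dictated by (D1).

For $\approx_{\mathrm{ext}}$, give an improper description with extension $X$ the value $\gamma(c)$ if $X$ is the extension of the instances in a gap $c$, and $*$ if there is no such gap. Then values depend only on extensions, and (D2) follows by induction, together with its analogue for formulas.

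For $\approx_{\min}$ and $\approx_{\mathrm{can}}$, call an occurrence of a term strictly inside a description $t$ \emph{independent} if none of its free variables is bound by an operator of $t$ surrounding it. Let $t^v$ result from replacing the maximal independent occurrences with their values under $v$. If $t$ is improper under $v$, put
\[
\I_v(t)=\begin{cases}
o,&\text{if the criterion is $\approx_{\mathrm{can}}$ and $t^v$ has the form $\imath x(x=o)$},\\
\gamma(\{t^v\}),&\text{otherwise, if $t^v$ is an instance},\\
*,&\text{in all other cases}.
\end{cases}
\]
In the first two cases $t^v$ has the same extension as $t$ under $v$. So $o$ is outer in the first case, and $\{t^v\}$ is a gap in the second. Hence (D1) holds.

We prove (D2) and its analogue for formulas by simultaneous induction. Each free occurrence of a variable or parameter in $t$ lies within a maximal independent occurrence. Under a correct substitution, the maximal independent occurrences in $t[\bar x/\bar s]$ are exactly the images of those in $t$. By the inductive hypothesis $(t[\bar x/\bar s])^v=t^{v'}$, and the two descriptions have the same extension. So they have the same value. The same argument shows that the value depends only on the free variables and parameters. For $\approx_{\mathrm{can}}$, the first case and (D1) give $\I_v(\imath x(x=s))=\I_v(s)$ when $x$ is not free in $s$.

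Finally, the maximal independent occurrences in $\delta(\bar t)$ are the displayed occurrences of $\bar t$, so $(\delta(\bar t))^v=\delta(\I_v(\bar t))$. Thus for each of the three criteria the model restricts to the given structure.\qed

\subsection*{Proof of Proposition~\ref{prop::Computable}}

The frames can be listed by the sizes of their colours. In each of them equivalence of two given items is decidable, by Lemma~\ref{lem::Faithful}(i). By Lemma~\ref{lem::Faithful}(ii) we can decide whether an instance $\delta(\bar a)$ lies in a gap. By Lemma~\ref{lem::Support}, this gap depends on a generic $e$ among $\bar a$ iff $\delta(\bar a)\not\approx(e\;e')\,\delta(\bar a)$, where $e'$ is an element of the same colour outside $\bar a$. Representatives of the finitely many $G$-orbits of pairs of instances can be listed. So for each infinite colour we can decide whether the degree of its elements is $0$, $1$ or greater. This settles the case of \PFL, where a frame is active iff some existing generic element has positive degree.

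For \PQFL{} it remains to decide activity. For a given $O$ we can test whether a gap in $\Gamma(O)$ depends on an existing element, by inspecting the instances whose arguments come from $O$, the special elements, and $r$ fixed elements of each infinite inner colour. If one does, $\Gamma(O)$ is infinite. If none does, each gap in $\Gamma(O)$ contains such an instance, so $\Gamma(O)$ can be listed. Call $O$ \emph{rich} if some gap in $\Gamma(O)$ depends on an existing element, or two gaps in $\Gamma(O)$ depend on the same element. We have just seen that reachability and richness of a given set are decidable. Both depend only on the number of its elements of each colour. So the next two claims complete the proof.

\medskip\noindent\emph{Claim 1. A frame is active iff some existing generic element has positive degree and some reachable set is rich.}

\smallskip\noindent The implication from left to right is immediate. For the converse, let $O_k$ be a reachable rich set of least size, listed as $o_1,\ldots,o_k$, and write $O_i=\{o_1,\ldots,o_i\}$. If a gap in $\Gamma(O_k)$ depends on an existing element, we are done. Otherwise two gaps in $\Gamma(O_k)$ depend on some $o\in O_k$. Since $O_{k-1}$ is not rich, $\Gamma(O_k)$ properly includes $\Gamma(O_{k-1})$, and so has at least $k+1$ members.

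Adding a new element $o'$ of the colour of $o$ adds at least two gaps, namely the images of these two under $(o\;o')$, which depend on $o'$. After $j$ such additions we have a reachable set of size $k+j$ with at least $k+2j+1$ gaps. Any $j$ further elements can then be added. Hence every finite set of outer elements is included in a reachable set. This applies to the outer arguments of an instance whose gap depends on an existing element, so the frame is active.

\medskip\noindent\emph{Claim 2. A reachable rich set of least size has at most $2r$ elements of each colour.}

\smallskip\noindent Keep the notation above, and suppose that $o_p$ is the $(2r+1)$-th element of its colour in the list. Let $p\leq i<k$. Since $O_i$ is not rich, at most one gap in $\Gamma(O_i)$ depends on $o_p$. Every other gap in $\Gamma(O_i)$ lies in $\Gamma(O_i\setminus\{o_p\})$. Indeed, if $o_p$ occurs in the witnessing instance, we can exchange it for an element of $O_i$ of the same colour which does not occur there, and this fixes the support pointwise. Hence
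\[
|\Gamma(O_i\setminus\{o_p\})|\geq|\Gamma(O_i)|-1\geq i,
\]
which shows that $O_k\setminus\{o_p\}$ is reachable. It is also rich. The richness of $O_k$ is witnessed by at most two instances, with at most $2r$ arguments in all. If $o_p$ is among them, it can be exchanged in both for an element of $O_k$ of the same colour which is not. This contradicts the minimality of $k$.\qed

\end{document}
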